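# The Exact Minimax Rate of Q Learning in Lipschitz MDPs at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating the optimal $Q$ function of a Lipschitz Markov decision process (MDP) with a bounded $d$ dimensional state space, from one trajectory of length $T$. Zhao and Lai [1] gave nearest neighbor methods with sample complexities $\tilde O(\epsilon^{-(d+2)}(1-\gamma)^{-(d+2)})$ offline and $\tilde O(\epsilon^{-(d+2)}(1-\gamma)^{-(d+3)})$ online, and asked for the optimal dependence on the discount factor $\gamma$. We show that the minimax $\ell_\infty$ risk is

$$\Theta\left(\Big(1+\frac{1}{(1-\gamma)\ln T}\Big)\Big(\frac{\ln T}{T}\Big)^{\frac1{d+2}}\right),$$

with constants independent of $\gamma$ and no logarithmic gap. In particular, an effective horizon of up to $\ln T$ costs only a constant factor over nonparametric regression. The optimal estimator builds a list of candidate solutions of the Bellman equation and chooses among them using debiased Bellman residuals. We also give an online method with sublinear memory, which lowers the online exponent of $1/(1-\gamma)$ from $d+3$ to the optimal value $d+2$.

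## I. Introduction

A Lipschitz regression function in dimension $d$ can be estimated from $T$ independent samples with uniform error of order $(\ln T/T)^{1/(d+2)}$, and no faster [2]. The optimal $Q$ function of an MDP is a more complicated target. The samples are dependent, and the target solves a nonlinear fixed point equation that can magnify errors by the effective horizon $1/(1-\gamma)$.

Shah and Xie [3] analyzed nearest neighbor $Q$ learning for this problem and obtained sample complexity $\tilde O(\epsilon^{-(d+3)}(1-\gamma)^{-(d+7)})$. Zhao and Lai [1] improved this by reusing samples. Their offline and online error bounds are, respectively,

$$(1-\gamma)^{-1}\,T^{-\frac1{d+2}}\ln T\qquad\text{and}\qquad(1-\gamma)^{-\frac{d+3}{d+2}}\,T^{-\frac1{d+2}}\ln T. \tag{1}$$

Two questions remain. First, their lower bound comes from regression and does not involve $\gamma$, and they leave the optimal dependence on $\gamma$ open. Second, their online method needs a factor $1/(1-\gamma)$ more samples than their offline method.

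This paper answers both questions. The minimax risk is not the regression rate multiplied by the horizon. Its order is

$$\varphi(T,\gamma)=\Big(1+\frac{1}{(1-\gamma)\ln T}\Big)\Big(\frac{\ln T}{T}\Big)^{\frac1{d+2}}. \tag{2}$$

The reason is that the horizon magnifies only those errors that survive averaging over the next state. The main such error is the bias from maximizing noisy action values, and polynomial approximation can reduce it. However, the debiased Bellman operator need not be monotone or contractive, so the usual fixed point analysis does not apply. We avoid iterating it. Instead, we construct a list of candidates that contains an accurate solution, and apply the debiased operator once to each candidate.

The contributions are the following.

- **Offline setting.** We give an estimator with error $O(\varphi(T,\gamma))$ for every $\gamma\in(0,1)$ (Theorem 1). For horizons above $\ln T$, this improves the first bound in (1) by a factor $(\ln T)^{2-1/(d+2)}$.
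- **Online setting.** We give a method that reads each transition once and stores $O(t^{d/(d+2)})$ numbers at time $t$. Its sample complexity is $\tilde O(\epsilon^{-(d+2)}(1-\gamma)^{-(d+2)})$ (Theorem 2).
- **Lower bound.** With at least two actions, every estimator has worst case risk $\Omega(\varphi(T,\gamma))$ (Theorem 3).

## II. Related Work

**Discrete state spaces.** For general finite MDPs with a generative model, the minimax sample complexity is cubic in the horizon [4]. It is smaller under mixing or a bound on the span of the value function [5], [6]. Relative $Q$ learning [7] treats the additive constant in $Q^*$ separately, as both of our methods do.

Our online update estimates differences of successive iterates. This recursive sampling idea comes from Jin, Karmarkar, Sidford and Wang [8]. It is used to control Bellman residuals in [9], and along a single trajectory in [10]. We combine it with a refining partition and an increasing discount factor.

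**Continuous state spaces.** The closest works are [1] and [3]. Wang [11] studies a kernel based online method on one trajectory. Haußmann, Çelikok and Kandemir [12] analyze fitted $Q$ iteration with continuous actions, and prove lower bounds containing a factor $1/(1-\gamma)$. Those bounds concern the loss of a policy rather than the error in $Q^*$. Choosing among candidates by an estimated Bellman error appears in Farahmand and Szepesvári [13].

**Nonsmooth functionals.** Polynomial approximation for upper bounds, and moment matching for lower bounds, come from the work on the $L_1$ norm by Lepski, Nemirovski and Spokoiny [14], Cai and Low [15], and Han, Jiao and Mukherjee [16]. When the states are independent, the part of $Q^*$ that grows with the horizon is a functional of this kind, and our lower bound follows their method. The single bandwidth estimator of [16] has rate $(T\ln T)^{-1/3}$ for Lipschitz functions on an interval. This is too slow for (2), so we use several bandwidths. The difficulties specific to MDPs are the unknown fixed point, the dependent samples, and transition laws that may be highly concentrated.

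## III. Preliminaries

The MDP has a Borel state space $\mathcal S\subset\mathbb R^d$, a finite action set $\mathcal A$, a transition kernel $P$, a mean reward $r$ and a discount factor $\gamma$. We observe $S_1,A_1,R_1,S_2,\ldots$, where $S_1$ is arbitrary, actions are drawn from a behavior policy $\pi$, and $R_t=r(S_t,A_t)+W_t$. Let $\mathcal F_t$ be generated by the observations up to and including $(S_t,A_t)$. Given $\mathcal F_t$, the state $S_{t+1}$ has law $P(\cdot|S_t,A_t)$.

For bounded measurable functions $f$ on $\mathcal S$ and $q$ on $\mathcal S\times\mathcal A$, write

$$Pf(s,a)=\int f(y)P(dy|s,a),\qquad \bar q(s)=\max_a q(s,a),\qquad \mathcal T_\gamma q=r+\gamma P\bar q.$$

The span of a function is $\operatorname{sp}(f)=\sup f-\inf f$. The target $Q^*$ is the bounded fixed point of $\mathcal T_\gamma$, and $V^*=\bar Q^*$. We use the following standard facts, in which $x$ is a constant:

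$$\|q-Q^*\|_\infty\le\frac{\|\mathcal T_\gamma q-q\|_\infty}{1-\gamma},\qquad \mathcal T_\gamma(q+x)=\mathcal T_\gamma q+\gamma x,\qquad \operatorname{sp}(\bar q-\bar q')\le\operatorname{sp}(q-q'). \tag{3}$$

Fix a norm on $\mathbb R^d$, and let $v_d$ be the volume of its unit ball. Put $B(s,\rho)=\{y\in\mathcal S:\|y-s\|\le\rho\}$.

**Assumption 1.**

(a) $0\le r\le R$, and $r(\cdot,a)$ is $L_r$-Lipschitz for each $a$.

(b) $\mathbb E[e^{xW_t}|\mathcal F_t]\le e^{x^2\sigma^2/2}$ for all real $x$.

(c) $|Pf(s,a)-Pf(s',a)|\le C_p\|f\|_\infty\|s-s'\|$ for all bounded measurable $f$.

(d) $\pi(a|s)\ge\pi_0>0$ for all $s,a$.

**Assumption 2.** There are an integer $m\ge1$ and constants $c,\alpha,D>0$ such that:

(e) $\mathrm P(S_{t+m}\in E\,|\,S_t=s,A_t=a)\ge c\operatorname{vol}(E)$ for all $s,a$ and Borel $E\subset\mathcal S$.

(f) $\operatorname{vol}(B(s,\rho))\ge\alpha v_d\rho^d$ for all $s\in\mathcal S$ and $\rho\le D$.

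These conditions follow from Assumptions 1 and 2 of [1]. Our (c) is weaker than theirs, since it requires neither a density nor an integrable Lipschitz envelope. By decreasing $\alpha$, we take $D=1$.

Throughout, constants depend only on $d$, the norm, $|\mathcal A|$ and the parameters in the assumptions. **They never depend on $\gamma$.** The value of $C$ may change between occurrences. We also fix a reference pair $(s_0,a_0)$.

Both methods use the following sampling routine. For $\rho\le1$, fix a maximal set $Z_\rho\subset\mathcal S$ with pairwise distances greater than $\rho$. Assign each state to its nearest neighbor in $Z_\rho$, breaking ties in a fixed order. The resulting cell of $z$ contains $B(z,\rho/2)$ and is contained in $B(z,\rho)$. Since $\alpha v_d\le\operatorname{vol}(\mathcal S)\le1/c$, we have $|Z_\rho|\asymp\rho^{-d}$.

A **$(\rho,b)$-round** starts at the first unread transition. It records the first $b$ visits to every cell and action pair, and ends when every pair has $b$ visits. For this round, $\hat r(s,a)$ and $\hat Pf(s,a)$ are the averages of $R_t$ and $f(S_{t+1})$ over the recorded visits to the cell of $s$ with action $a$.

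## IV. Offline Method

For a function $V$ on $\mathcal S$, let $g_V=r+\gamma PV$. Then

$$Q^*=g_V+\gamma P(V^*-V).$$

The first term is a regression function. The second has a small Lipschitz constant when $V$ is close to $V^*$, so a short list of guesses can approximate it.

Specifically, let $\mathcal W_n$ consist of the functions on $\mathcal S\times\mathcal A$ that take values in $\{i/n: i\in\mathbb Z,\ |i|\le n\}$ and, for each action, are constant on the cells of $Z_{1/(2n(1+C_p))}$. Then $\ln|\mathcal W_n|\le Cn^{d+1}$. Every function that is bounded by one and $C_p$-Lipschitz in $s$ is within $1/n$ of a member of $\mathcal W_n$. Centering $V^*-V$ and using (c) gives

$$\operatorname{sp}(V-V^*)\le2x\quad\Longrightarrow\quad \operatorname{sp}(g_V+w-Q^*)\le 2x/n\ \text{ for some }w\in x\mathcal W_n. \tag{4}$$

A guess can be tested through its Bellman residual,

$$\mathcal E_{V,w}:=\mathcal T_\gamma(g_V+w)-(g_V+w)=\gamma P\big(\overline{g_V+w}-V\big)-w. \tag{5}$$

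The maximum over actions appears here only under $P$. We therefore need an estimate $\Psi_{V,w}$ of $\overline{g_V+w}$ that is very accurate after averaging, even if it is noisy at each state.

Lemma 1 in Appendix A gives a constant $M$ with $\operatorname{sp}(V^*)\le M$ for every $\gamma$. The method also uses constants $j_0$, $C_1=2^{j_0}M$, $C_2$, $C_3$ and $\beta$, which are fixed in Appendix B. Let $J$ be the largest integer with $C_3J2^{(d+2)J}\le T$, and put

$$h=2^{-J},\qquad \tau=h/J,\qquad \eta=h^{1+1/d},\qquad Z=Z_\eta.$$

Thus $h$ has the order of the regression rate, and $\tau$ is the accuracy sought for (5). Write $z(y)$ for the nearest neighbor of $y$ in $Z$.

**Algorithm 1: Offline method.**

*Step 1 (candidates).* Set $\mathcal L_{j_0}=\{0\}$. For $j=j_0+1,\ldots,J$, run a $(2^{-j},J4^j)$-round and form the functions

$$\overline{\hat r+\gamma\hat PV+w},\qquad V\in\mathcal L_{j-1},\quad w\in C_12^{-j}\mathcal W_4.$$

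Let $\mathcal L_j$ consist of those with span at most $2M$. A *candidate* is a pair $(V,w)\in\mathcal L_J\times C_1h\mathcal W_J$.

*Step 2 (pilot estimates).* Run an $(h,J4^J)$-round. Set $\tilde g_V=\hat r+\gamma\hat PV$ for every $V\in\mathcal L_J$.

*Step 3 (frequently visited states).* Read the next $8^J$ transitions. Call $z\in Z$ *dense* if they contain at least $J^34^J$ visits to $B(z,2\tau)\times\{a\}$ for every $a$. Otherwise call $z$ *sparse*. For dense $z$, let $\check g_V(z,a)$ be the average of $R_t+\gamma V(S_{t+1})$ over the first $J^34^J$ such visits. If $z(y)$ is dense, set

$$\Psi_{V,w}(y)=\max_a\{\check g_V(z(y),a)+w(y,a)\}.$$

*Step 4 (other states).* Let $L=\lceil\log_2J\rceil$. For $0\le l\le L$, put

$$h_l=2^{-l}h,\qquad k_l=\lceil\beta J2^{-l/2}\rceil.$$

Let $\Pi_lg(z,a)$ be the mean of $g(z',a)$ over $z'\in Z\cap B(z,h_l)$. For a given candidate, define

$$x_{0,a}[g](z)=\frac{(\Pi_0g-\tilde g_V)(z,a)}{C_2h},\qquad x_{l,a}[g](z)=\frac{(\Pi_lg-\Pi_{l-1}g)(z,a)}{C_2h_l}\quad(l\ge1),$$

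and, for $x\in[-1,1]^{(L+1)|\mathcal A|}$,

$$F_y(x)=\max_a\Big\{\tilde g_V(z(y),a)+w(y,a)+C_2\sum_{l=0}^Lh_lx_{l,a}\Big\}.$$

Let $p_y$ be the polynomial approximation of $F_y$ from Lemma 4, with degree at most $k_l$ in $x_{l,a}$.

Run $k=|\mathcal A|\sum_lk_l$ successive $(\eta,2^J)$-rounds, assigning the label $(l,a)$ in advance to $k_l$ of them. If round $i$ has label $(l,a)$, use it to compute

$$\hat x_i(z)=x_{l,a}[\hat r+\gamma\hat PV](z).$$

In each monomial of $p_y$, replace $x_{l,a}^n$ by the product of $n$ distinct variables, belonging to the first $n$ rounds with label $(l,a)$. This gives a polynomial $\tilde p_y$ in $k$ variables that is affine in each variable. If $z(y)$ is sparse, set

$$\Psi_{V,w}(y)=\tilde p_y\big(\hat x_1(z(y)),\ldots,\hat x_k(z(y))\big).$$

*Step 5 (selection).* Discard the candidates with $\operatorname{sp}(\Psi_{V,w}-V)>\sqrt h$. Run an $(h,J4^J)$-round. Choose a remaining candidate that minimizes the span of

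$$\hat{\mathcal E}_{V,w}=\gamma\hat P(\Psi_{V,w}-V)-w.$$

Output

$$\hat Q=\tilde g_V+w+\frac{\hat{\mathcal E}_{V,w}(s_0,a_0)}{1-\gamma},$$

truncated to $[0,R/(1-\gamma)]$. If the data run out or no candidate remains, output zero.

All candidates share the same rounds.

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $C_{\rm off}$ and $T_0$ such that, for every $\gamma\in(0,1)$ and $T\ge T_0$, Algorithm 1 satisfies*

$$\mathrm P\big(\|\hat Q-Q^*\|_\infty>C_{\rm off}\,\varphi(T,\gamma)\big)\le\frac1T,\qquad \mathbb E\|\hat Q-Q^*\|_\infty\le C_{\rm off}\,\varphi(T,\gamma).$$

The proof is in Appendix B. Since $T_0$ does not depend on $\gamma$, the horizon may grow arbitrarily fast with $T$.

## V. Online Method

An online method processes transitions as they arrive and must answer queries at any time. Ours works in stages. Each stage refines the partition and doubles the horizon, until the true horizon is reached. Within a stage, one large round estimates a Bellman update. The later rounds estimate only the changes in that update, so they can be much shorter.

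Fix $\delta\in(0,1/2]$ and a nondecreasing sequence $\kappa_j\ge1$. Put

$$\lambda_j=\max\{1-\gamma,2^{-j}\},\qquad\gamma_j=1-\lambda_j,\qquad K_j=\lceil4/\lambda_j\rceil,$$

$$\rho_j=2^{-j}/\kappa_j,\qquad u_j=\ln\frac{e}{\rho_j\delta},\qquad N_j=\lceil u_j/\rho_j^2\rceil.$$

**Algorithm 2: Online method.** Set $q^{(0)}=0$. In stage $j=1,2,\ldots$:

1. Set $q_0=q^{(j-1)}+(\lambda_{j-1}/\lambda_j-1)\,\bar q^{(j-1)}(s_0)$.
2. Run a $(\rho_j,N_j)$-round and set $q_1=\hat r+\gamma_j\hat P\bar q_0$.
3. For $i=1,\ldots,K_j$, run a $(\rho_j,\lceil N_j/K_j\rceil)$-round and set $q_{i+1}=q_i+\gamma_j\hat P(\bar q_i-\bar q_{i-1})$.
4. Set $q^{(j)}=q_{K_j+1}$.

If exactly $j$ stages are complete after $t$ transitions, answer queries with

$$\hat Q_t=q^{(j)}+\Big(\frac{\lambda_j}{1-\gamma}-1\Big)\bar q^{(j)}(s_0).$$

Given the sets $Z_{\rho_j}$, each transition needs at most three nearest neighbor lookups and a constant amortized number of arithmetic operations. Only a constant number of tables are stored. Stage $j$ takes at least $|Z_{\rho_j}|N_j\gtrsim\rho_j^{-(d+2)}$ steps. Hence, for either choice of $\kappa_j$ below, the memory at time $t$ is $O(t^{d/(d+2)})$.

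**Theorem 2.** *Under Assumptions 1 and 2, there are constants $\kappa_0$ and $C_{\rm on}$ such that the following holds for every $\gamma\in(0,1)$. If $\kappa_j=\kappa\ge\kappa_0$ for all $j\ge 1$, then with probability at least $1-\delta$,*

$$\|\hat Q_t-Q^*\|_\infty\le\frac{C_{\rm on}\,\kappa}{1-\gamma}\Big(\frac{\ln(t/\delta)}{t}\Big)^{\frac1{d+2}}\qquad\text{for all }t\ge1.$$

*The choice $\kappa_j=\ln(j+2)$ requires no knowledge of the constants in the assumptions. It gives the same bound with $\kappa$ replaced by $\ln(3+\ln t)$.*

*Proof (outline).* The increments within a stage contract deterministically. Their estimation errors add up to a small bias and a martingale. This keeps the Bellman residual after stage $j$ of order $2^{-j}$, while the stage uses $O(\rho_j^{-(d+2)}u_j)$ transitions. Appendix C gives the full proof.

## VI. Discussion

### A. Comparison with [1]

- **Sample complexity.** Theorem 1 improves the offline bound in (1) for every $\gamma$. Theorem 2 saves a factor $1/(1-\gamma)$ in the online sample complexity. With $\delta=1/T$, its bound is also smaller than the offline bound in (1).
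- **Constants.** The proofs in [1] bound the Lipschitz constant of $Q^*$ and the noise level through $R/(1-\gamma)$, and then absorb them into constants. Lemma 1 shows that both have bounds free of $\gamma$. Our comparisons use (1) as stated.
- **Computation.** Algorithm 2 needs sublinear memory. Algorithm 1 examines $\exp(O(\ln^{d+1}T))$ candidates and uses the constants in the assumptions. Its purpose is to identify the statistical limit.
- **Scope.** Zhao and Lai also bound an average error on unbounded state spaces. We do not treat that setting.

### B. Comparison with the minimax lower bound

Fix $\mathcal S$ satisfying (f), the set $\mathcal A$, and the constants in the assumptions, with $R,L_r,\sigma>0$. Suppose that $\pi_0\le1/|\mathcal A|$ and $c\le1/\operatorname{vol}(\mathcal S)$, since otherwise no model exists. Define

$$\mathfrak R(T,\gamma)=\inf_{\hat Q}\sup\mathbb E\|\hat Q-Q^*\|_\infty.$$

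The infimum is over estimators based on $T$ transitions. The supremum is over models, behavior policies and initial laws satisfying Assumptions 1 and 2.

**Theorem 3.** *If $|\mathcal A|\ge2$, there are constants $c_0>0$ and $T_0$ such that $\mathfrak R(T,\gamma)\ge c_0\,\varphi(T,\gamma)$ for all $\gamma\in(0,1)$ and $T\ge T_0$.*

The proof, in Appendix D, uses only uniform transitions and Gaussian noise. It therefore also applies to the smaller class of models in [1].

Theorems 1 and 3 give $\mathfrak R(T,\gamma)\asymp\varphi(T,\gamma)$. Equivalently, for all $\gamma$ and all $\epsilon$ below a constant, the number of transitions necessary and sufficient for risk $\epsilon$ is

$$\Theta\left(\frac{\ln(1/\epsilon)}{\epsilon^{d+2}}+\frac{1}{\epsilon^{d+2}(1-\gamma)^{d+2}\,\ln^{d+1}\frac1{\epsilon(1-\gamma)}}\right).$$

Both exponents in the sample complexity of Algorithm 2 are therefore optimal. With constant $\kappa$ and $\delta=1/T$, its error bound exceeds $\varphi(T,\gamma)$ by a factor of order $\min\{1/(1-\gamma),\ln T\}$.

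## VII. Conclusion

We have determined, up to constants and uniformly in the discount factor, the minimax risk of estimating $Q^*$ in Lipschitz MDPs with bounded state spaces. An online method attains the same polynomial dependence on accuracy and horizon. Whether a comparably cheap method can also attain the exact logarithmic factor remains open.

## Appendix A. Auxiliary Lemmas

We analyze both algorithms on an infinite trajectory and then bound the number of transitions they read. A round starts at a stopping time $t_0$, and everything computed from earlier rounds is $\mathcal F_{t_0}$-measurable.

The first lemma is a continuous counterpart of the bound of the span by the diameter in finite MDPs [17].

**Lemma 1.** *There is a constant $M>0$ such that $\operatorname{sp}(V^*)\le M$ for every $\gamma\in[0,1)$.*

*Proof.* Let $\Delta=\operatorname{sp}(V^*)$. We may assume $\Delta>L_r$. Apply (c) to $V^*-\inf V^*$. Together with (a) and the Bellman equation, this shows that $V^*$ is $(1+C_p)\Delta$-Lipschitz.

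Choose $s_1$ with $V^*(s_1)\ge\sup V^*-\Delta/4$, and put $\rho=1/(4+4C_p)$. Then $V^*\ge\inf V^*+\Delta/2$ on $B(s_1,\rho)$.

Since $0\le(1-\gamma)V^*\le R$, we have $V^*(s)\ge\gamma PV^*(s,a)\ge PV^*(s,a)-R$ for every $a$. Iterating $m$ times under $\pi$ and using (e) and (f),

$$V^*(s)\ge\inf V^*+c\alpha v_d\rho^d\Delta/2-mR.$$

Taking the infimum over $s$ gives $\Delta\le2mR/(c\alpha v_d\rho^d)$. ∎

The next two lemmas bound the length and the error of a round. Probabilities in both are conditional on $\mathcal F_{t_0}$, and $u\ge1$.

**Lemma 2.** *Suppose that $\mathrm P((S_{t+n},A_{t+n})\in E\,|\,\mathcal F_t)\ge p$ for all $t$. With probability at least $1-e^{-u}$, the set $E$ is visited at least $b$ times in the $n\lceil2(b+u)/p\rceil$ steps after $t_0$.*

*Consequently, with probability at least $1-e^{-u}$, a $(\rho,b)$-round lasts at most $C\rho^{-d}(b+u+\ln(1/\rho))$ steps.*

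*Proof.* Let $X_i$ indicate a visit at time $t_0+in$. Then $\mathbb E[e^{-X_i}|\mathcal F_{t_0+(i-1)n}]\le e^{-p/2}$. Hence $\mathrm P(\sum_{i\le N}X_i<b)\le e^{b-Np/2}$, which gives the first claim. For the second, take $n=m$ and $p=\pi_0c\alpha v_d(\rho/2)^d$, and use a union bound over cells and actions. ∎

**Lemma 3.** *Consider a $(\rho,b)$-round. Let a bounded function $f$ and coefficients $\phi(z,a)$, $z\in Z_\rho$, be $\mathcal F_{t_0}$-measurable. For $\iota\in\{0,1\}$, put*

$$\xi=\iota(\hat r-r)+(\hat P-P)f,\qquad\Lambda=\iota+\operatorname{sp}(f).$$

*Then $\sum_{z,a}\phi(z,a)\xi(z,a)=X+Y$, where*

$$|X|\le C\Lambda\rho\|\phi\|_1,\qquad\mathbb E[e^{xY}|\mathcal F_{t_0}]\le\exp\big(Cx^2\Lambda^2\|\phi\|_2^2/b\big)\quad(x\in\mathbb R). \tag{6}$$

*Each $\xi(\cdot,a)$ varies by at most $C\Lambda\rho$ on a cell. With probability at least $1-e^{-u}$,*

$$\|\xi\|_\infty\le C\Lambda\Big(\rho+\sqrt{(u+\ln(1/\rho))/b}\Big). \tag{7}$$

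*The bound (7) also holds for the error at a fixed $(z,a)$ of the average over the first $b$ visits to $B(z,\rho)\times\{a\}$.*

*Proof.* The function $g=\iota r+Pf$ is $C\Lambda$-Lipschitz in $s$. Set $\phi_t=\phi(z,a)/b$ if time $t$ is recorded for $(z,a)$, and $\phi_t=0$ otherwise. Then $\phi_t$ is $\mathcal F_t$-measurable and $\sum_t\phi_t^2=\|\phi\|_2^2/b$. Define

$$Y=\sum_{t\ge t_0}\phi_tU_t,\qquad U_t=\iota W_t+f(S_{t+1})-Pf(S_t,A_t).$$

The remainder $X$ is a weighted sum of the differences $g(S_t,a)-g(z,a)$, which gives its bound.

By (b), Hoeffding's lemma and the Cauchy–Schwarz inequality, $\mathbb E[e^{xU_t}|\mathcal F_t]\le e^{Cx^2\Lambda^2}$. Thus the partial products of $\exp(x\phi_tU_t-Cx^2\Lambda^2\phi_t^2)$ form a nonnegative supermartingale. Fatou's lemma gives (6).

The variation on a cell is bounded by the Lipschitz property of $g$. To get (7), apply (6) to each single pair $(z,a)$, and use a Chernoff bound and a union bound. The argument for a ball is the same as for one cell. ∎

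For the last lemma we use Jackson's theorem in the following form [18, Ch. 7]. For every $n\ge1$, there is a positive linear map from $C[-1,1]$ to the polynomials of degree at most $n$ that preserves constants and approximates each $1$-Lipschitz function uniformly within $C/n$, with $C$ absolute. It is obtained by convolving $f(\cos\,\cdot)$ with a Jackson kernel.

**Lemma 4.** *Let $F$ on $[-1,1]^N$ be $b_i$-Lipschitz in variable $i$. Apply the Jackson map of degree $n_i\ge1$ in each variable $i$, and call the result $p$. Then*

$$\|p-F\|_\infty\le C\sum_ib_i/n_i,$$

*with $C$ absolute. The absolute values of the monomial coefficients of $p-F(0)$ sum to at most $9^{\sum_in_i}\|F-F(0)\|_\infty$.*

*Proof.* Each map is a contraction in the uniform norm. Telescoping over the variables gives the first claim. Since constants are preserved, we also have $\|p-F(0)\|_\infty\le\|F-F(0)\|_\infty$.

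Expand $p-F(0)$ in products of Chebyshev polynomials. By orthogonality, each coefficient is at most $2^N\|p-F(0)\|_\infty$ in absolute value. The three term recurrence shows that the Chebyshev polynomial of degree $j$ has absolute coefficient sum at most $3^j$. Finally, $2\sum_{j\le n_i}3^j\le9^{n_i}$. ∎

## Appendix B. Proof of Theorem 1

Throughout, $J$ exceeds a sufficiently large constant. "With high probability" means with probability $1-O(h^{d+3})$. Put $\omega=1/(20(d+1))$. We will use

$$|\mathcal L_J|\le|\mathcal W_4|^J\le h^{-C},\qquad |Z|\le Ch^{-(d+1)},\qquad 2^L\le2J,\qquad 2\eta\le h_L\le\tau.$$

The number of candidates is at most $\exp(CJ^{d+1})$. Every $V\in\mathcal L_J$ has span at most $2M$, so the functions $g_V$ have a common constant Lipschitz bound.

The following three lemmas are proved in the subsections below.

**Lemma 5.** *The constants $j_0$ and $C_2$ can be chosen so that, with high probability:*

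*(i) some $V^\circ\in\mathcal L_J$ satisfies $\operatorname{sp}(V^\circ-V^*)\le C_1h$;*

*(ii) every $V\in\mathcal L_J$ satisfies $\|\tilde g_V-g_V\|_\infty\le Ch$, and $|x_{l,a}[g_V](z)|\le1$ for all $l,a,z$.*

**Lemma 6.** *With high probability:*

*(i) $|\check g_V(z,a)-g_V(z,a)|\le C\tau$ for all $V\in\mathcal L_J$, all dense $z$ and all $a$;*

*(ii) for all $s,a$ and all $z'\in Z$,*

$$P\big(\{y:z(y)\text{ is sparse},\ \|z(y)-z'\|\le h\}\,\big|\,s,a\big)\le CJ^dh^{10\omega}. \tag{8}$$

**Lemma 7.** *The constant $\beta>0$ can be chosen so that $k\le J$ and, with high probability, every candidate satisfies*

$$\|\Psi_{V,w}-\overline{g_V+w}\|_\infty\le h^{3/4},\qquad\|P(\Psi_{V,w}-\overline{g_V+w})\|_\infty\le C\tau. \tag{9}$$

We now deduce the theorem, working on the events of these lemmas.

*Accuracy of the residuals.* Apply (7) to the round in Step 5, with $\iota=0$, $f=\Psi_{V,w}-V$ and $u=J^{d+2}$. With high probability, every retained candidate satisfies

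$$\|(\hat P-P)(\Psi_{V,w}-V)\|_\infty\le Ch^{3/2}J^{(d+1)/2}\le\tau.$$

Together with (5) and (9), this gives

$$\|\hat{\mathcal E}_{V,w}-\mathcal E_{V,w}\|_\infty\le C\tau. \tag{10}$$

*A good candidate is retained.* By Lemma 5(i) and (4), there is $w^\circ\in C_1h\mathcal W_J$ with $\operatorname{sp}(g_{V^\circ}+w^\circ-Q^*)\le2C_1\tau$. By (3), $\operatorname{sp}(\mathcal E_{V^\circ,w^\circ})\le4C_1\tau$. This candidate is retained, because

$$\operatorname{sp}(\Psi_{V^\circ,w^\circ}-V^\circ)\le2h^{3/4}+2C_1\tau+C_1h\le\sqrt h.$$

*Error of the output.* By (10), the selected candidate has $\operatorname{sp}(\hat{\mathcal E}_{V,w})\le C\tau$. Put $x=\hat{\mathcal E}_{V,w}(s_0,a_0)$. Using (10) again, $\|\mathcal E_{V,w}-x\|_\infty\le C\tau$. The function $g_V+w+x/(1-\gamma)$ has Bellman residual $\mathcal E_{V,w}-x$. Truncation cannot increase the error, so (3) and Lemma 5(ii) yield

$$\|\hat Q-Q^*\|_\infty\le Ch+\frac{C\tau}{1-\gamma}. \tag{11}$$

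*Number of transitions.* Apply Lemma 2 with $u=(d+4)J$. With high probability, Steps 1, 2 and 5 use $O(Jh^{-(d+2)})$ transitions in total. Step 3 uses $h^{-3}$. Each of the at most $J$ rounds in Step 4 uses $O(\eta^{-d}h^{-1})=O(h^{-(d+2)})$. Choose $C_3$ so that the total is at most $C_3Jh^{-(d+2)}\le T$.

The definition of $J$ gives $J\asymp\ln T$ and $h\asymp(\ln T/T)^{1/(d+2)}$. Thus (11) is $O(\varphi(T,\gamma))$, and the failure probability $O(h^{d+3})$ is at most $1/T$ for large $T$. The failure event contributes at most $R/((1-\gamma)T)=O(\varphi(T,\gamma))$ to the expected error. ∎

### A. Proof of Lemma 5

Consider round $j$ of Step 1 and a function $V$ that is determined before it and has span at most $2M$. By (7) with $u=(d+4)J$,

$$\|\hat r+\gamma\hat PV-g_V\|_\infty\le C_02^{-j} \tag{12}$$

except with probability $e^{-(d+4)J}$. The constant $C_0$ does not depend on $j_0$. Choose $j_0\ge0$ so that $C_1=2^{j_0}M\ge4C_0$.

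We construct $V_j\in\mathcal L_j$ with $\operatorname{sp}(V_j-V^*)\le C_12^{-j}$. By Lemma 1, $V_{j_0}=0$ qualifies. Given $V_{j-1}$, use (4) to choose the first $w\in C_12^{-j}\mathcal W_4$, in a fixed order, such that

$$\operatorname{sp}(g_{V_{j-1}}+w-Q^*)\le C_12^{-j}/2.$$

Set $V_j=\overline{\hat r+\gamma\hat PV_{j-1}+w}$. If (12) holds for $V_{j-1}$, then

$$\operatorname{sp}(V_j-V^*)\le(C_1/2+2C_0)2^{-j}\le C_12^{-j}\le M.$$

In particular $\operatorname{sp}(V_j)\le2M$, so $V_j\in\mathcal L_j$. A union bound over $j$ proves (i).

For (ii), apply (7) to Step 2 with $u$ a sufficiently large multiple of $J$, and take a union bound over $\mathcal L_J$. This bounds $\tilde g_V-g_V$. The Lipschitz property gives $|\Pi_lg_V-g_V|\le Ch_l$. Hence the numerator of $x_{l,a}[g_V]$ is at most $Ch_l$ in absolute value. Take $C_2$ at least as large as this constant. ∎

### B. Proof of Lemma 6

For (i), use the last statement of Lemma 3 with $\rho=2\tau$, $b=J^34^J=J/\tau^2$, and $u$ a large multiple of $J$. Take a union bound over $V,z,a$. This controls the averages over the first $b$ visits along the infinite trajectory. For dense $z$, these averages equal $\check g_V(z,a)$.

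For (ii), put $\theta=h^{10\omega}$, so that $\theta^{d+1}=\sqrt h$. Suppose that $P(B(z,2\tau)|s,a)\ge\theta$ for some $(s,a)$. By (c),

$$P(B(z,2\tau)|s',a)\ge\theta/2\qquad\text{for all }s'\in B\big(s,\theta/(2+2C_p)\big).$$

By (d), (e) and (f), it follows that for every action $a'$,

$$\mathrm P\big(S_{t+m+1}\in B(z,2\tau),\ A_{t+m+1}=a'\,\big|\,\mathcal F_t\big)\ge\theta^{d+1}/C=\sqrt h/C.$$

Lemma 2 and a union bound show that, with high probability, all such $z$ receive the required visits within $CJ^3h^{-5/2}<h^{-3}$ steps. They are then dense. So every sparse $z$ satisfies $\sup_{s,a}P(B(z,2\tau)|s,a)\le\theta$.

Now take a maximal $\tau$-separated subset of the sparse points in $B(z',h)$. By comparing volumes, it has at most $(1+2J)^d$ elements. Since $\eta\le\tau$, the balls of radius $2\tau$ around these points cover the set in (8). ∎

### C. Proof of Lemma 7

Condition on the data from Steps 1–3, and assume the conclusions of Lemmas 5 and 6. If $z(y)$ is dense, Lemma 6(i) gives

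$$|\Psi_{V,w}(y)-\overline{g_V+w}(y)|\le C\tau.$$

It remains to treat the set $\mathcal U=\{y:z(y)\text{ is sparse}\}$.

*Approximation error.* If round $i$ has label $(l,a)$, write $x_i(z)=x_{l,a}[g_V](z)\in[-1,1]$. At the point $(x_{l,a}[g_V](z(y)))_{l,a}$, the sum in $F_y$ telescopes. The value of $F_y$ there is

$$\max_a\{\Pi_Lg_V(z(y),a)+w(y,a)\}.$$

The value of $p_y$ there is $\tilde p_y(x_1,\ldots,x_k)$, where we suppress the argument $z(y)$. Lemma 4 gives

$$|\tilde p_y(x_1,\ldots,x_k)-\overline{g_V+w}(y)|\le C(h_L+\eta)+C\sum_l\frac{h_l}{k_l}\le C(1+1/\beta)\tau. \tag{13}$$

Since $\|F_y-F_y(0)\|_\infty\le2C_2h$, the same lemma bounds the absolute coefficient sum of $\tilde p_y-F_y(0)$ by $2C_2h\,9^k$.

*Size of the products.* The cells that meet $B(z,h_l/2)$ have their centers in $B(z,h_l)$, and each has volume at most $v_d\eta^d$. Thus

$$|Z\cap B(z,h_l)|\ge\alpha\big(h_l/(2\eta)\big)^d.$$

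Let $\xi_i=\hat r+\gamma\hat PV-g_V$ be the error of round $i$, and let $(l,a)$ be its label. Since $\eta^d=h^{d+1}$, we can write

$$\hat x_i(z)-x_i(z)=\frac1{C_2h_l}\sum_{z'\in Z}\chi_l(z,z')\,\xi_i(z',a), \tag{14}$$

with deterministic weights satisfying

$$\sum_{z'}|\chi_l(z,z')|\le2,\qquad|\chi_l(z,z')|\le C2^{ld}h\,\mathbf 1\{\|z-z'\|\le h\}. \tag{15}$$

Apply (6) with $b=1/h$. Given the earlier rounds, (14) is the sum of a term bounded by $C\eta/h_l\le C$ and a subgaussian term with variance parameter at most $C2^{l(d+2)}$. Therefore, for each $p\ge1$,

$$\mathbb E\big[(1+|\hat x_i(z)|)^p\,\big|\,\text{past}\big]\le\big(K(p)\,2^{l(d+2)/2}\big)^p,$$

where $K(p)\ge1$ depends on neither $\beta$ nor $J$.

Put $\Gamma_V(z)=\prod_{i=1}^k(1+|\hat x_i(z)|)$, which does not depend on $w$. For fixed $\beta$ and large $J$, we have $k_l\le2\beta J2^{-l/2}$ for all $l\le L$. Conditioning successively on the rounds gives

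$$\log_2\big(\mathbb E\,\Gamma_V(z)^p\big)^{1/p}\le2\beta J|\mathcal A|\sum_{l\ge0}2^{-l/2}\Big(\log_2K(p)+\frac{l(d+2)}2\Big). \tag{16}$$

First choose a constant $p$ such that $|\mathcal W_4|^J|Z|h^{p\omega}\le h^{d+3}$. The series in (16) converges, so we can then choose a constant $\beta$ for which (16) is at most $\omega J$ and $9^k\le h^{-\omega}$. In particular, $k\le J$. By Markov's inequality and a union bound, with high probability

$$\Gamma_V(z)\le h^{-2\omega}\qquad\text{for all }V\in\mathcal L_J,\ z\in Z. \tag{17}$$

On this event, $|\Psi_{V,w}(y)-F_y(0)|\le Ch^{1-3\omega}$ for $y\in\mathcal U$. Lemma 5(ii) gives $|F_y(0)-\overline{g_V+w}(y)|\le Ch$. Since $3\omega<1/4$, the first bound in (9) follows.

*Averaging over the next state.* Since $\tilde p_y$ is affine in each variable,

$$\tilde p_y(\hat x_1,\ldots,\hat x_k)-\tilde p_y(x_1,\ldots,x_k)=\sum_{i=1}^kG_i(y)(\hat x_i-x_i). \tag{18}$$

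Here $G_i(y)$ is the $i$-th partial derivative of $\tilde p_y$ at $(\hat x_1,\ldots,\hat x_{i-1},x_i,\ldots,x_k)$. It is determined before round $i$. On the event (17), $|G_i(y)|\le Ch^{1-3\omega}$.

Fix a candidate, a pair $(s,a')\in Z\times\mathcal A$, and a round $i$ with label $(l,a)$. By (14), the integral over $\mathcal U$ of the $i$-th term of (18) against $P(\cdot|s,a')$ equals $\sum_{z'}\phi(z')\xi_i(z',a)$, where

$$\phi(z')=\frac1{C_2h_l}\int_{\mathcal U}G_i(y)\,\chi_l(z(y),z')\,P(dy|s,a').$$

These coefficients are determined before round $i$, so (6) applies. Except with probability $2\exp(-J^{d+2})$,

$$\Big|\sum_{z'}\phi(z')\xi_i(z',a)\Big|\le C\eta\|\phi\|_1+C\|\phi\|_2\sqrt{hJ^{d+2}}. \tag{19}$$

There are at most $\exp(CJ^{d+1})$ choices of the candidate, $(s,a')$ and $i$. Hence (19) holds for all of them with high probability.

On the event (17), the bounds (15), (8) and $2^l\le2J$ give

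$$\|\phi\|_1\le CJh^{-3\omega},\qquad\|\phi\|_\infty\le CJh^{-3\omega}\cdot J^dh\cdot J^dh^{10\omega}.$$

Thus $\|\phi\|_2^2\le CJ^{2d+2}h^{1+4\omega}$. Since $\eta\le h^{1+5\omega}$, the right side of (19) is at most $CJ^{2d+2}h^{1+2\omega}$. Its sum over the at most $J$ rounds is at most $\tau$ for large $J$.

Combining this with (13) and the bound at dense points proves the second inequality of (9) at every $(s,a')\in Z\times\mathcal A$. By (c) and the first inequality of (9), passing from $z(s)$ to an arbitrary state $s$ adds at most $C_p\eta h^{3/4}\le\tau$. ∎

## Appendix C. Proof of Theorem 2

Constants in the following estimates do not depend on the sequence $\kappa_j$. Define

$$\Delta_j=\|\mathcal T_{\gamma_j}q^{(j)}-q^{(j)}\|_\infty.$$

Then $\Delta_0\le R$. By Lemma 1 and (3), applied with discount factor $\gamma_j$,

$$\operatorname{sp}(\bar q^{(j)})\le M+2\Delta_j/\lambda_j. \tag{20}$$

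*Changing the discount factor.* Let $1-\gamma\le\lambda\le\lambda_j$ and $q=q^{(j)}+(\lambda_j/\lambda-1)\bar q^{(j)}(s_0)$. Direct calculation gives

$$\mathcal T_{1-\lambda}q-q=\mathcal T_{\gamma_j}q^{(j)}-q^{(j)}+(\lambda_j-\lambda)\big(P\bar q^{(j)}-\bar q^{(j)}(s_0)\big).$$

Since $\lambda_j-\lambda\le2^{-j}\le\lambda_j$, (20) implies

$$\|\mathcal T_{1-\lambda}q-q\|_\infty\le3\Delta_j+M2^{-j}. \tag{21}$$

*One stage.* Consider stage $j$, and write $K=K_j\le4\cdot2^j$. Each use of Lemmas 2 and 3 below takes $u$ to be a large constant multiple of $u_j$. Since $\ln(K|Z_{\rho_j}||\mathcal A|)\le Cu_j$, the total failure probability of the stage is at most $e^{-u_j}\le\delta2^{-j}$.

Let $\xi_0=q_1-\mathcal T_{\gamma_j}q_0$. By (7) and (20),

$$\|\xi_0\|_\infty\le C(1+M+2^j\Delta_{j-1})\rho_j\le\frac C{\kappa_j}\big(2^{-j}+\Delta_{j-1}\big). \tag{22}$$

By (21), the first increment $I=\|q_1-q_0\|_\infty$ satisfies

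$$I\le3\Delta_{j-1}+M2^{1-j}+\|\xi_0\|_\infty. \tag{23}$$

Each $\hat P$ is an averaging operator. Hence $\|q_{i+1}-q_i\|_\infty\le\gamma_j^iI$ for every outcome of the data.

For $1\le i\le K$, let $\xi_i=\gamma_j(\hat P-P)(\bar q_i-\bar q_{i-1})$, with $\hat P$ from the corresponding round. The updates telescope to

$$q_{K+1}=\mathcal T_{\gamma_j}q_K+\sum_{i=0}^K\xi_i.$$

The number $I$ is determined before these $K$ rounds, and each function averaged in them has span at most $2I$. Apply (6) to the rounds successively at a fixed $(z,a)$. The sum $\sum_{i=1}^K\xi_i(z,a)$ consists of a term bounded by $CIK\rho_j$ and a subgaussian term with variance parameter at most $CI^2K^2/N_j$. A union bound, together with the bound on variation within cells, gives

$$\Big\|\sum_{i=1}^K\xi_i\Big\|_\infty\le CIK\Big(\rho_j+\sqrt{u_j/N_j}\Big)\le\frac{CI}{\kappa_j}.$$

Since $\gamma_j^K\le e^{-4}<1/50$, we obtain

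$$\Delta_j\le\Big(\frac1{50}+\frac C{\kappa_j}\Big)I+\|\xi_0\|_\infty.$$

Substituting (22) and (23), there is a constant $C'$ such that

$$2^j\Delta_j\le\Big(\frac18+\frac{C'}{\kappa_j}\Big)2^{j-1}\Delta_{j-1}+C'.$$

Take $\kappa_0=\max\{1,4C'\}$. The coefficient on the right is below $1/2$ whenever $\kappa_j\ge\kappa_0$. For $\kappa_j=\ln(j+2)$, this fails only in a constant number of initial stages. Thus, for both choices, $\Delta_j\le C2^{-j}$ for all $j$.

*From stages to time.* We have $Ku_j\le4N_j$. By Lemma 2, stage $j$ therefore lasts at most $C\rho_j^{-(d+2)}u_j$ steps. All of the above bounds hold simultaneously with probability at least $1-\delta$.

Suppose that exactly $j$ stages are complete at time $t$. The radii $\rho_i$ decrease at least geometrically, so $t\le C\rho_{j+1}^{-(d+2)}u_{j+1}$. If $\rho_{j+1}\ge1/t$, then $u_{j+1}\le C\ln(t/\delta)$, and therefore

$$\rho_{j+1}\le C\big(\ln(t/\delta)/t\big)^{1/(d+2)}.$$

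This inequality also holds when $\rho_{j+1}<1/t$. By (21) with $\lambda=1-\gamma$, and by (3),

$$\|\hat Q_t-Q^*\|_\infty\le\frac{C2^{-j}}{1-\gamma}=\frac{2C\kappa_{j+1}\rho_{j+1}}{1-\gamma}.$$

This proves the first claim. For the second, $t\ge4^j$ gives $\kappa_{j+1}=\ln(j+3)\le\ln(3+\ln t)$. ∎

## Appendix D. Proof of Theorem 3

Let $\mu$ be the uniform law on $\mathcal S$. Take $S_1\sim\mu$, $P(\cdot|s,a)=\mu$, a uniform behavior policy, and independent $N(0,\sigma^2)$ reward noise. For a small constant $c_1$, put

$$\rho=c_1(\ln T/T)^{1/(d+2)},\qquad Z_\rho=\{z_1,\ldots,z_n\},\qquad\psi_i(s)=L_r\big(\rho/2-\|s-z_i\|\big)_+.$$

The functions $\psi_i$ have disjoint supports, and $n\asymp\rho^{-d}$. By (f), $b_i:=\int\psi_i\,d\mu\asymp\rho^{d+1}$. For $\theta\in[-1,1]^n$, set

$$r(s,1)=R/2+\sum_i\theta_i\psi_i(s),\qquad r(s,a)=R/2\quad(a\ne1).$$

For large $T$, these models satisfy Assumptions 1 and 2. The Bellman equation gives

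$$Q^*(z_i,1)-Q^*(z_i,2)=\frac{L_r\rho}2\theta_i,\qquad Q^*(s,2)=\frac{R/2+\gamma\Phi(\theta)}{1-\gamma}, \tag{24}$$

where $\Phi(\theta)=\sum_ib_i\max\{\theta_i,0\}$.

The law of the states and actions does not depend on $\theta$. Conditional on them, the rewards have independent sufficient statistics

$$X_i\sim N(\Lambda_i\theta_i,1),\qquad\Lambda_i^2=\sigma^{-2}\sum_{t\le T}\mathbf 1\{A_t=1\}\psi_i(S_t)^2.$$

The number of states in $B(z_i,\rho/2)$ is binomial with mean of order $T\rho^d$, which grows polynomially in $T$. By a Chernoff bound and a union bound, $\max_i\Lambda_i^2\le CT\rho^{d+2}$ with probability $1-o(1)$. Choose $c_1$ so that this implies

$$\max_i\Lambda_i^2\le(\ln T)/10. \tag{25}$$

**The regression term.** Let $\theta$ be a uniformly chosen standard basis vector. On (25), the conditional Kullback–Leibler divergence from each of these models to the model $\theta=0$ is at most $(\ln T)/20$. Also, $\ln n\ge(\ln T)/4$ for large $T$. By Fano's inequality, every procedure misidentifies $\theta$ with probability at least $1/2$.

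By (24), an estimate of $Q^*$ with error less than $L_r\rho/8$ identifies $\theta$. Hence

$$\mathfrak R(T,\gamma)\ge L_r\rho/16. \tag{26}$$

**The horizon term.** We use the following consequence of Bernstein's theorem on polynomial approximation of $|x|$; see [14] and [15, Lemma 1]. There is an absolute constant $c_2>0$ such that, for every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and which satisfy

$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_2/k.$$

Take $k=2\lceil\ln T\rceil$, and give $\theta$ the prior $\nu_0^{\otimes n}$ or $\nu_1^{\otimes n}$. Since $\max\{x,0\}=(x+|x|)/2$, the two prior means of $\Phi$ differ by some $G\ge\rho/(Ck)$. Under either prior,

$$\operatorname{Var}\Phi\le\sum_ib_i^2\le C\rho^{d+2}=o(G^2).$$

Thus $\Phi$ is within $G/4$ of its prior mean with probability $1-o(1)$.

Condition on states and actions satisfying (25). Let $f_0,f_1$ be the two mixture densities of $X_i$, and let $f$ be the standard normal density. Expand the identity $\int f(x-u)f(x-v)/f(x)\,dx=e^{uv}$ in powers of $uv$. With the Cauchy–Schwarz inequality, this gives

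$$\Big(\int|f_1-f_0|\Big)^2\le\int\frac{(f_1-f_0)^2}{f}=\sum_{j>k}\frac{\Lambda_i^{2j}}{j!}\Big(\int x^j\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{j>k}\Big(\frac{e\Lambda_i^2}{j}\Big)^j\le4^{1-k}.$$

The total variation distance between the two mixture laws of the entire trajectory is therefore at most $n2^{-k}+o(1)=o(1)$.

Given any $\hat Q$, use (24) to turn $\hat Q(s_0,2)$ into an estimate of $\Phi$. Select the prior whose mean of $\Phi$ is closer to this estimate. The test is correct whenever $\Phi$ is within $G/4$ of its prior mean and

$$\|\hat Q-Q^*\|_\infty<\frac{\gamma G}{4(1-\gamma)}.$$

The two error probabilities of any test sum to at least $1-o(1)$. So, under one of the priors, the displayed inequality fails with probability at least $1/2-o(1)$. It follows that

$$\mathfrak R(T,\gamma)\ge\frac{\gamma\rho}{C(1-\gamma)\ln T}. \tag{27}$$

None of the $o(1)$ terms depends on $\gamma$. For $\gamma\ge1/2$, the bounds (26) and (27) together give the theorem. For $\gamma<1/2$, the bound (26) alone suffices. ∎
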